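# Budgeted Interrupting Options: Optimal Hardness of Placing Stops

Claude

*Autonomous unpublished manuscript*

## Abstract

Interruption repairs a poorly designed set of options by adding states at which they terminate. Mankowitz, Mann and Mannor (2014) compared these states to bus stops and proposed regularization to keep their number within a budget. We determine how well any efficient method can meet such a budget. For every $\varepsilon>0$, it is NP-hard to distinguish $N$-state tasks in which $N^{\varepsilon}$ stops attain the optimal value from tasks in which any $N^{1-\varepsilon}$ stops lose almost all of it. Two options and fair coin flips suffice. Placing a stop everywhere therefore achieves essentially the best possible approximation ratio. Under randomized reductions, the same gap holds for the size of a near-optimal policy written as a decision tree, a circuit or a program. At the core is a proof that Minimum Monotone Satisfying Assignment is NP-hard to approximate within $M^{1-\varepsilon}$ on circuits of size $M$. The earlier NP-hardness factors known to us are $M^{o(1)}$. The proofs are self-contained and do not use the PCP theorem.

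## 1. Introduction

An option lets a planner commit to one behavior for many timesteps (Sutton et al., 1999). When the available options end in the wrong places, the planner can improve them by interrupting them. Mankowitz et al. (2014) iterate this repair in their algorithm IOVI. Because unrestricted interruption fragments the options, their second algorithm, TRIOVI, penalizes it.

Their running example explains why this matters. Options are bus lines, and a state where an option can be interrupted is a bus stop that somebody has to build. In their gridworld, regularization keeps the optimal route while using fewer stops. They suggest tuning the regularizer to meet a construction budget and, more broadly, to obtain simpler policies.

This raises the question that we study. Suppose that a few stops suffice to repair the options. Can an efficient planner find a small set of stops that works? To help the planner, we allow it to exceed the budget by a large factor and to give up most of the value.

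Nearby work considers other objectives. Harb et al. (2018) charge for each switch along a trajectory. Bullinger et al. (2024) place bus stops along a single line. Hardness factors of the form $2^{\log^{1-\varepsilon}N}$ are known for choosing options that minimize planning time (Jinnai et al., 2019) and for finding small counterexamples in Markov decision processes (Chadha & Viswanathan, 2010). Such factors are smaller than every power of $N$.

The closest combinatorial problem is Minimum Monotone Satisfying Assignment (MMSA), which asks for the fewest true inputs that satisfy a circuit of AND and OR gates (Goldwasser & Motwani, 1997; Alekhnovich et al., 2001). For circuits of size $M$, the strongest NP-hardness factors that we know are $M^{o(1)}$ (Dinur & Safra, 2004; Hirahara, 2022). Polynomial factors follow from a conjecture on planted dense subgraphs (Charikar et al., 2016). Chlamtáč et al. (2023) give algorithms for bounded depth and sketch integrality gaps approaching $M$ as the depth grows. Umans (1999) obtains polynomial factors when the circuit computes a monotone function but may contain negations. That variant does not serve our purpose, since a task has no evident way to test for the absence of a stop.

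We make three contributions.

1. MMSA is NP-hard to approximate within $M^{1-\varepsilon}$, in a robust form that survives replacing AND gates by coin flips (Theorem 1).
2. Stop placement is NP-hard to approximate within $N^{1-\varepsilon}$, even if almost all of the value may be lost (Theorem 2).
3. The same gap holds for general representations of policies, under randomized reductions (Theorem 3).

The exponent is optimal in each case.

Several ingredients come from earlier work. Umans (1999) encodes a witness so that it can be recovered from any small superset of its encoding. Our code and its list bound come from Guruswami & Rudra (2008) and Guruswami et al. (2009). Recursive list recovery appears in Ngo et al. (2011). Marx (2013) takes a conjunction over hash functions, one of which is injective on an unknown solution. Alekhnovich & Razborov (2008) amplify gaps by composing monotone circuits, and Hirahara (2022) attaches random secrets to inputs to pass from weight to description length. The new step is a decoder that needs no negations. It combines two hash families, only one of which contributes to the number of true inputs.

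## 2. Background

**Tasks and stops.** A task has an explicitly given set $S$ of $N$ states, a start state $s_0$, rewards, a discount factor $\gamma\in(0,1)$ and a set of options. As in the experiments of Mankowitz et al. (2014), each option follows a fixed Markov policy and never terminates by itself. Every option can be started anywhere, and is described by its transition matrix.

For a *stop set* $B\subseteq S$, let $V(B)$ be the best expected discounted reward of a policy that starts with any option and changes option only at states in $B$. Policies may be randomized and may depend on the whole history. In particular, this covers all time-dependent termination conditions $\beta(s,t)$ that vanish for $s\notin B$. Unrestricted interruption has value $V^*=V(S)$.

A task is *layered* if its states are divided into layers $0,\dots,H$, with $s_0$ in layer $0$, and every transition leads to the next layer. The episode ends in layer $H$, and the only reward is $1$, at a goal state in that layer. A policy's value is then $\gamma^H$ times its probability of success.

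**Proposition 1.** *In a layered task, the best policy that changes option at most $k$ times on every trajectory can be found in polynomial time. If all transitions are deterministic, so can the best set of at most $k$ stops.*

*Proof.* For the first claim, use backward induction over the state, the current option and the number of changes left. For the second, deterministic policies suffice. Such a policy has a single trajectory, which repeats no state. It changes option at most $k$ times exactly when its changes fit in $k$ stops. ∎

With random transitions, different trajectories must share stops, and the two budgets come apart.

**Circuits.** A *monotone circuit* is an acyclic network of inputs, constants, AND gates and OR gates. Its size is its number of nodes. It is *binary* if every gate has two arguments, possibly equal. It *accepts* a set $Z$ of inputs if its output is true when exactly these inputs are true. MMSA asks for a smallest accepted set.

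A *certificate* is a set of nodes that contains the output, all arguments of each of its AND gates, at least one argument of each of its OR gates, and no constant $0$. The inputs in a certificate form an accepted set. Conversely, the nodes that are true under an accepted set form a certificate.

**Definition 1.** *Given $Z$, the defect of a leaf is $0$ if it is true and $1$ if it is false. The defect of an OR gate is the minimum of the defects of its arguments. The defect of an AND gate is their average. We write $\Delta_C(Z)$ for the defect of the output of $C$.*

We use two properties, both immediate by induction from the leaves.

**(D1)** Let a token descend from the output. A player moves it at OR gates, and it moves to a uniformly random argument at AND gates. Under every strategy, it ends at a false leaf with probability at least $\Delta_C(Z)$.

**(D2)** If each leaf defect is replaced by a number at least $\theta\ge0$ times as large, then every defect becomes at least $\theta$ times its former value.

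## 3. The Reduction: Sketches and Fingerprints

Fix an integer $d\ge7$. Let $\varphi$ be a 3-CNF formula. By padding, we assume that it has $n$ variables and $n$ clauses, where $n\ge4d$ is a power of two and is sufficiently large in terms of $d$. Constants in $O(\cdot)$ may depend on $d$.

Choose primes
$$q\in[n^d,2n^d],\qquad Q\in[2nq^{2d},4nq^{2d}],$$
and a generator $\omega$ of $\mathbb F_q^\times$. Exhaustive search finds them in time polynomial in $n$.

For $x\in\{0,1\}^n$, let $p_x(X)=\sum_{i=1}^n x_iX^i$. We summarize $x$ in the following ways.

- For $a\in\mathbb F_q$, the *sketch* of $x$ at $a$ is
$$h_a(x)=\big(p_x(a),p_x(\omega a),\dots,p_x(\omega^{d-1}a)\big)\in\mathbb F_q^d .$$
- For a clause $c$, the vector $h_c(x)\in\mathbb F_q^d$ lists the values of the three variables of $c$, followed by zeros. Let $\mathrm{Sat}(c)$ be the set of such vectors that satisfy $c$.
- For $r\in\mathbb F_Q$, the *fingerprint* of $x$ is $f_r(x)=p_x(r)\in\mathbb F_Q$.

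The index $j$ will range over both the field elements $a$ and the clauses $c$. Every $h_j$ and $f_r$ is additive on strings with disjoint supports.

The circuit has one input $u_z$ for each $z\in\mathbb F_q^d$, so we identify input sets with subsets of $\mathbb F_q^d$. Halve $[n]$ repeatedly to obtain a binary tree of intervals. Write $x_I$ for $x$ with the coordinates outside $I$ set to zero, and $e_i$ for the $i$th unit vector.

The node $A^r_I(y,j,z)$ below represents the claim that some string supported on $I$ has fingerprint $y$ and has $h_j$-value $z$. Throughout, $r,y,y_1,y_2\in\mathbb F_Q$ and $z,z_1,z_2\in\mathbb F_q^d$.

**Algorithm 1: Construction of the base circuit**

1. For a singleton $I=\{i\}$, let $A_I^r(y,j,z)$ be the constant $1$ if $(y,z)$ equals $(0,0)$ or $(f_r(e_i),h_j(e_i))$, and the constant $0$ otherwise.

2. For an interval $I$ with halves $J$ and $K$, create the gates
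$$G_I^r(y_1,y_2,j,z)=\bigvee_{z_1+z_2=z}\Big(A_J^r(y_1,j,z_1)\wedge A_K^r(y_2,j,z_2)\Big),\tag{1}$$
$$T_I^r(y_1,y_2)=\bigwedge_{a\in\mathbb F_q}\ \bigvee_{z}\Big(G_I^r(y_1,y_2,a,z)\wedge u_z\Big),\tag{2}$$
$$A_I^r(y,j,z)=\bigvee_{y_1+y_2=y}\Big(G_I^r(y_1,y_2,j,z)\wedge T_I^r(y_1,y_2)\Big).\tag{3}$$

3. Let $\widetilde C$ be the circuit with output
$$\Big(\bigwedge_z u_z\Big)\ \vee\ \Big(\bigwedge_{r}\ \bigvee_{y}\ \bigwedge_{c}\ \bigvee_{z\in\mathrm{Sat}(c)}A^r_{[n]}(y,c,z)\Big).\tag{4}$$

4. Replace each gate with $m>2$ arguments by a complete binary tree of gates of the same type. The tree has $2^{\lceil\log_2m\rceil}$ leaves, and each argument occupies at least one. Return the resulting binary circuit $C$.

The first term of (4) only ensures that the set of all inputs is accepted.

The two kinds of summary have different jobs. A string has few sketches, so it is cheap to make all of them true. We will see that a small input set can nevertheless contain most of the sketches of only a short list of strings. There are many fingerprint functions, but they consume no inputs. Since the list does not depend on $r$, a typical $f_r$ gives each listed string a unique name. This name forces the branches of an AND gate to refer to the same string.

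## 4. Monotone Circuit Framework

### 4.1. The List of an Input Set

Fix $Z\subseteq\mathbb F_q^d$ and define
$$\mathcal L=\big\{x\in\{0,1\}^n:\ h_a(x)\in Z\text{ for more than }q/2\text{ values of }a\in\mathbb F_q\big\}.$$
The next lemma is the list-recovery argument for folded Reed–Solomon codes (Guruswami & Rudra, 2008; Guruswami et al., 2009). We prove the version that we need.

**Lemma 1.** *If $|Z|<q^{d-2}$, then $|\mathcal L|<q^d$.*

*Proof.* Let $D=\lfloor q/(2nd)\rfloor\ge q/(4nd)$. Since $(4d)^d\le n^d\le q$, we have $D^d\ge q^{d-2}>|Z|$. Counting coefficients gives a nonzero $F\in\mathbb F_q[Y_1,\dots,Y_d]$ that vanishes on $Z$ and has degree less than $D$ in each variable.

For $x\in\mathcal L$, the polynomial
$$F\big(p_x(X),p_x(\omega X),\dots,p_x(\omega^{d-1}X)\big)$$
has degree at most $nd(D-1)<q/2$ and has more than $q/2$ roots. It is therefore zero.

The polynomial $E=X^{q-1}-\omega$ is irreducible over $\mathbb F_q$. Indeed, a root $\alpha$ satisfies $\alpha^q=\omega\alpha$, so it has $q-1$ distinct conjugates $\omega^i\alpha$. In the field $\mathbb F_q[X]/(E)$,
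$$p_x(X)^{q^i}=p_x\big(X^{q^i}\big)=p_x(\omega^iX).$$
Hence the residue of $p_x$ is a root of $F(Y,Y^q,\dots,Y^{q^{d-1}})$.

Because $D\le q$, distinct monomials of $F$ become distinct powers of $Y$. This univariate polynomial is thus nonzero and has degree less than $q^d$. Distinct strings have distinct residues, because $n<q-1$. ∎

### 4.2. Correctness of the Base Circuit

Let $\mathcal L_{\{i\}}=\{0,e_i\}$. For a longer interval $I$, let $\mathcal L_I$ consist of the strings in $\mathcal L$ whose support lies in $I$. Call $r$ *good* if $r\ne0$ and $f_r$ is injective on $\mathcal L$. For good $r$, the map $f_r$ is injective on every $\mathcal L_I$.

**Lemma 2.** *Let $r$ be good. If $A_I^r(y,j,z)$ has defect less than $|I|^{-4}$ in $\widetilde C$, then some $x\in\mathcal L_I$ has $f_r(x)=y$ and $h_j(x)=z$.*

*Proof.* We use induction on $|I|$. For singletons, the claim follows from Step 1. Let $I$ have halves $J,K$, and put $\eta=|J|^{-4}$, so that $|I|^{-4}=\eta/16$.

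If a gate (1) has defect less than $\eta/2$, then both nodes in one of its terms have defect less than $\eta$. The induction hypothesis and additivity give the following.

> (∗) If $G_I^r(y_1,y_2,j',z')$ has defect less than $\eta/2$, then there are $x^1\in\mathcal L_J$ and $x^2\in\mathcal L_K$, with fingerprints $y_1$ and $y_2$, such that $h_{j'}(x^1+x^2)=z'$.

Since $r$ is good, $x^1$ and $x^2$ are determined by $y_1$ and $y_2$. They do not depend on $j'$ or $z'$.

Now suppose that $A^r_I(y,j,z)$ has defect less than $\eta/16$. By (3), there are $y_1+y_2=y$ for which both $G_I^r(y_1,y_2,j,z)$ and $T_I^r(y_1,y_2)$ have defect less than $\eta/8$. By (∗), we obtain a string $x=x^1+x^2$ supported in $I$, with $f_r(x)=y$ and $h_j(x)=z$. It remains to show that $x\in\mathcal L$.

By Markov's inequality, more than $q/2$ of the arguments of the outer AND in (2) have defect less than $\eta/4$. For each corresponding $a$, there is a $z_a$ such that $G_I^r(y_1,y_2,a,z_a)$ and $u_{z_a}$ both have defect less than $\eta/2$. The second bound gives $z_a\in Z$. The first, by (∗) and uniqueness, gives $z_a=h_a(x)$. Hence $x\in\mathcal L$. ∎

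Lemma 2 says that the circuit cannot combine sketches of different strings into a claim about one string.

**Lemma 3.** *The circuit $C$ has $q^d$ inputs, size at most $q^{9d}$ and depth $O(\log^2q)$. Moreover:*

*(a) If $\varphi$ is satisfiable, then $C$ accepts a set of at most $q^2$ inputs.*

*(b) If $\varphi$ is unsatisfiable and $|Z|<q^{d-2}$, then $\Delta_C(Z)\ge1/q$.*

*Proof.* The gates (1) dominate the number of wires in $\widetilde C$, which is
$$O\big(nQ^3(q+n)q^{2d}\big)=O\big(n^4q^{8d+1}\big)=O\big(q^{8d+2}\big).$$
Step 4 multiplies this by a constant, so the size is at most $q^{9d}$. The circuit $\widetilde C$ has depth $O(\log n)$, and Step 4 multiplies the depth by $O(\log q)$.

(a) Let $x$ satisfy $\varphi$. Take all inputs $h_a(x_I)$ with $a\in\mathbb F_q$ and $|I|\ge2$. There are at most $nq\le q^2$ of them. We claim that $A_I^r(f_r(x_I),j,h_j(x_I))$ is true for all $r$, $I$ and $j$.

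This holds for singletons. For the induction step, take $y_1=f_r(x_J)$ and $y_2=f_r(x_K)$. Then $G_I^r(y_1,y_2,j,h_j(x_I))$ is true for every $j$. The chosen inputs make (2) true, and (3) follows. Finally, (4) holds with $y=f_r(x)$ and $z=h_c(x)$.

(b) Two distinct strings have equal fingerprints for at most $n$ values of $r$. By Lemma 1, at most $1+nq^{2d}/2\le Q/2$ values of $r$ are not good.

Fix a good $r$ and any $y$. At most one string of $\mathcal L$ has fingerprint $y$. If there is one, let $c$ be a clause that it violates. Otherwise let $c$ be any clause. By Lemma 2, every $A^r_{[n]}(y,c,z)$ with $z\in\mathrm{Sat}(c)$ has defect at least $n^{-4}$.

Averaging over clauses, minimizing over $y$ and averaging over $r$ shows that the second term of (4) has defect at least $1/(2n^5)$. The first term has defect at least $1-q^{-2}$. Thus $\Delta_{\widetilde C}(Z)\ge1/(2n^5)$.

After Step 4, an OR tree still takes a minimum, and an AND tree gives each of its $m$ arguments weight at least $1/(2m)$. A path in $\widetilde C$ meets at most $\log_2n+2$ AND gates with more than two arguments. By induction from the leaves,
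$$\Delta_C(Z)\ge\frac{\Delta_{\widetilde C}(Z)}{4n}\ge\frac1{8n^6}\ge\frac1q.\qquad∎$$

### 4.3. Hardness of MMSA

The gap in Lemma 3 is nearly as large as the number of inputs, but the gates far outnumber the inputs. This also matters for stop placement, where a choice at an OR gate can require a stop of its own. Composition removes both difficulties, because the size of $C$ enters the bounds only once.

**Theorem 1.** *For each fixed $d\ge7$, one can compute from $\varphi$, in polynomial time, a binary monotone circuit $C^*$ with $q^{d^2}$ inputs, size at most $q^{d^2+9d}$ and depth $O(\log^2q)$. It accepts the set of all its inputs, and:*

*(a) If $\varphi$ is satisfiable, then $C^*$ has a certificate with at most $q^{11d}$ nodes.*

*(b) If $\varphi$ is unsatisfiable and $|Z|<q^{d^2-2d}$, then $\Delta_{C^*}(Z)\ge q^{-d}$.*

*Proof.* Let $C_1=C$. Form $C_{t+1}$ by replacing each input of $C$ with a separate copy of $C_t$ on fresh inputs. Put $C^*=C_d$.

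The circuit $C^*$ consists of $\sum_{t<d}q^{dt}\le q^{d^2}$ copies of $C$, in $d$ levels. This gives the claims about size, depth and running time. The set of all inputs is accepted because each copy accepts its full input set.

(a) By Lemma 3(a), $C$ has a certificate containing at most $q^2$ inputs. Use it in the top copy, and recursively in the copies attached to these inputs. This involves at most $\sum_{t<d}q^{2t}\le q^{2d}$ copies, each of size at most $q^{9d}$.

(b) We show by induction that $|Z|<q^{(d-2)t}$ implies $\Delta_{C_t}(Z)\ge q^{-t}$. The case $t=1$ is Lemma 3(b).

Let $Z$ be a set of fewer than $q^{(d-2)(t+1)}$ inputs of $C_{t+1}$. Let $Z'$ consist of those inputs of the top copy whose attached circuit contains at least $q^{(d-2)t}$ elements of $Z$. Then $|Z'|<q^{d-2}$, and every circuit attached outside $Z'$ has defect at least $q^{-t}$. By (D2),
$$\Delta_{C_{t+1}}(Z)\ge q^{-t}\Delta_C(Z')\ge q^{-t-1}.\qquad∎$$

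**Corollary 1.** *For every $\varepsilon>0$, MMSA on binary monotone circuits of size $M$ is NP-hard to approximate within $M^{1-\varepsilon}$.*

*Proof.* Accepted sets have defect zero. The optimum is therefore at most $q^{11d}$ in case (a) and at least $q^{d^2-2d}$ in case (b). For $d>13$, the ratio is at least $M^{(d-13)/(d+9)}$. Take $d$ large. ∎

## 5. Budgeted Interruption Framework

Fix $\varepsilon\in(0,1)$ and set $d=\lceil14/\varepsilon\rceil$. We use the parameters
$$R=q^{d+1},\qquad H=q^{d+2}-1,\qquad \ell=3+\lceil d^2\log_2q\rceil,$$
$$N=q^{d^2+12d},\qquad b=q^{d^2-2d},\qquad \kappa=\frac1{2(d^2+12d)}.$$
Since $14/(d+12)<\varepsilon$, they satisfy
$$q^{14d}<N^{\varepsilon},\qquad b=N^{1-14/(d+12)}>N^{1-\varepsilon},\qquad N^\kappa=\sqrt q\le q/2.\tag{5}$$

### 5.1. The Transit Task

There are two primitive actions, and option $o_i$ always takes action $i$. The task consists of $R$ copies of $C^*$ in series, together with two absorbing locations, a goal and a trap. The agent starts at the output of the first copy. To *advance* is to move to the output of the next copy, or to the goal after the last copy. Movement follows four rules.

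- At an OR gate, $o_1$ moves to the first argument and $o_2$ to the second.
- At an AND gate, both options move to an argument chosen by a fair coin.
- At a constant $1$ the agent advances. At a constant $0$ it enters the trap.
- Each input of each copy is replaced by its own *corridor* of $\ell$ locations, with a password $w\in\{1,2\}^\ell$ beginning with $1,2$. At the $i$th location, option $o_{w_i}$ moves forward and the other option enters the trap. Moving forward from the last location advances.

The remaining password symbols are arbitrary for now. Passing a corridor requires a change of option at its second location.

For large $n$, traversing one copy takes fewer than $q$ steps, and $\ell<q$. Every trajectory therefore reaches the goal or the trap by time $H$.

Let the states be pairs consisting of a location and a time in $\{0,\dots,H\}$. The rewarded state is the goal at time $H$. The number of states is at most
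$$\big(R\ell q^{d^2+9d}+2\big)(H+1)\le q^{d^2+11d+4}\le N.$$
Add unreachable states to the last layer to make it exactly $N$.

A certificate of $C^*$ gives a policy that succeeds with probability one: stay inside the certificate at OR gates, and follow the password in each corridor. Since $C^*$ accepts its full input set, $V^*=\gamma^H$ for every $\varphi$.

### 5.2. Hardness of Placing Stops

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\kappa>0$ and a polynomial-time map from 3-CNF formulas $\varphi$ to layered tasks with the following properties. The task has $N$ states, two options, horizon $H\le N^\varepsilon$ and transition probabilities in $\{0,\frac12,1\}$. For every $\gamma\in(0,1)$:*

*(a) If $\varphi$ is satisfiable, then some stop set with $|B|\le N^\varepsilon$ has $V(B)=V^*$.*

*(b) If $\varphi$ is unsatisfiable, then every stop set with $|B|\le N^{1-\varepsilon}$ has $V(B)\le e^{-N^\kappa}V^*$.*

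*Proof.* Use the task of Section 5.1.

(a) Take the certificate from Theorem 1(a). Place stops at its nodes and along the corridors of its inputs, in every copy and at every time. The policy given by the certificate changes option only at these stops. By (5), their number is at most
$$R\,\ell\,q^{11d}(H+1)\le q^{13d+4}\le N^\varepsilon .$$

(b) Let $Z_i$ be the set of inputs of copy $i$ whose corridor contains a stop at some time. Corridors are disjoint, so $|Z_i|\le|B|<b$.

Condition on any history that reaches copy $i$. By (D1) and Theorem 1(b), with probability at least $q^{-d}$ the agent arrives at a constant $0$ or at a corridor outside $Z_i$. In both cases it enters the trap. Its overall probability of success is therefore at most
$$(1-q^{-d})^R\le e^{-q}\le e^{-N^\kappa}.\qquad∎$$

**Corollary 2.** *Unless $\mathrm P=\mathrm{NP}$, there is no $\varepsilon\in(0,1)$ for which a polynomial-time algorithm does the following: given a two-option task and a number $k$ such that $k$ stops attain $V^*$, return at most $kN^{1-\varepsilon}$ stops with value at least $V^*/N$.*

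*Proof.* Apply Theorem 2 with $\varepsilon/2$, and run the algorithm with $k=\lfloor N^{\varepsilon/2}\rfloor$ up to its time bound. Check the size of its output, and compute its value by backward induction. For large $N$, both checks succeed exactly when $\varphi$ is satisfiable. ∎

For $k\ge1$, the choice $B=S$ attains $V^*$ with at most $kN$ stops, so the exponent is optimal. Corollary 2 applies in particular to every polynomial-time procedure for tuning and running TRIOVI.

The gap also holds in absolute terms. With $\gamma=1-H^{-2}$, we have $V^*\ge1-1/H$, and the effective horizon $H^2$ is still at most $N^\varepsilon$.

### 5.3. Hardness of Finding Simple Policies

A large stop set might have a short description, such as a decision tree. We now show that allowing such descriptions does not remove the difficulty.

Draw the last $\ell-2$ symbols of all passwords independently and uniformly. The names of the states do not depend on this draw. In this subsection, a policy is any map from histories of states and actions to distributions over the two options. It may switch anywhere. It does not receive the transition matrices as an additional input.

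**Theorem 3.** *For the task with random passwords:*

*(a) If $\varphi$ is satisfiable, then for every draw, $V^*$ is attained by a table that prescribes options at no more than $N^\varepsilon$ states and uses $o_1$ elsewhere.*

*(b) Suppose that $\varphi$ is unsatisfiable. Let $\Pi$ be any set of at most $2^{N^{1-\varepsilon}}$ policies fixed before the draw. With probability $1-o(1)$, every policy in $\Pi$ has value at most $e^{-N^\kappa}V^*$.*

*Proof.* (a) Until it reaches the goal, the policy in Theorem 2(a) visits only its stops. Record its choices there.

(b) Fix a policy $\pi$, a copy $i$ and the passwords of all earlier copies. Consider a corridor $u$ of copy $i$ that $\pi$ enters with positive probability. Let $g_u(w)$ be the conditional probability that $\pi$ passes $u$ if its password is $w$.

Before entering $u$, the agent visits no corridor of copy $i$ or of a later copy. Hence the function $g_u$ does not depend on their passwords. Inside $u$, a surviving agent sees the same sequence of locations whatever the password is. Thus $g_u(w)$ is the probability that $\pi$ produces the action sequence $w$ when shown these locations, and $\sum_wg_u(w)\le1$. In particular, at most one $w$ has $g_u(w)>1/2$.

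Call $u$ *known* if its actual password has this property. Corridors that are never entered count as unknown. Given the earlier passwords, the corridors of copy $i$ are known independently, each with probability at most $2^{-(\ell-2)}\le1/(2q^{d^2})$. The probability that at least $b$ of them are known is at most
$$\binom{q^{d^2}}{b}\big(2q^{d^2}\big)^{-b}\le2^{-b}.$$

Take a union bound over $\pi\in\Pi$ and over the copies. By (5), except with probability $R\,2^{N^{1-\varepsilon}-b}=o(1)$, every policy knows fewer than $b$ corridors in every copy.

Fix such a draw and a policy in $\Pi$. Given that it reaches copy $i$, it arrives at a constant $0$ or an unknown corridor with probability at least $q^{-d}$, by (D1) and Theorem 1(b). Given that it enters an unknown corridor, it fails there with probability at least $1/2$. Its probability of success is therefore at most
$$(1-q^{-d}/2)^R\le e^{-q/2}\le e^{-N^\kappa}.\qquad∎$$

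Call a representation of policies *standard* if, for $1\le k\le N$, it satisfies two conditions. At most $2^{k\,\mathrm{polylog}\,N}$ policies have size at most $k$, and every table with $k$ entries can be expressed in size $k\,\mathrm{polylog}\,N$. Examples are decision trees and Boolean circuits over the bits of the state's name, and programs for a fixed universal machine.

**Corollary 3.** *Fix a standard representation and $\varepsilon\in(0,1)$. Unless $\mathrm{NP}=\mathrm{ZPP}$, the smallest size of a policy with value at least $V^*/2$ cannot be approximated within $N^{1-\varepsilon}$ in polynomial time.*

*Proof.* Apply Theorem 3 with $\varepsilon/3$. For satisfiable formulas, the smallest size is always at most $N^{\varepsilon/3}\,\mathrm{polylog}\,N$. For unsatisfiable formulas, it is at least $N^{1-\varepsilon/3}/\mathrm{polylog}\,N$ with probability $1-o(1)$. An approximation algorithm would therefore put 3SAT in coRP, which implies $\mathrm{NP}=\mathrm{ZPP}$. ∎

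## 6. Discussion

Interruptions can be rare along each trajectory, or they can be confined to a few states. In deterministic layered tasks these goals coincide, and dynamic programming achieves both. Once fair coins are allowed, the first remains easy, while the second admits no approximation with exponent below one. Theorem 3 extends the obstruction from stop sets to other descriptions of policies. The tasks themselves are easy to solve, and the difficulty lies entirely in finding a small solution.

These are worst-case results, and they are consistent with the success of time regularization in particular domains. They show that a guarantee on the number of stops must use additional structure in the domain.

Two restrictions remain open. The first is planarity, which is natural for transit networks and which our circuits lack. The second is a very short horizon. Using one copy of $C^*$ instead of $R$ copies gives the same gap in the number of stops with horizon $O(\log^2N)$, but the guaranteed relative loss of value drops to $q^{-d}\ge N^{-\varepsilon}$. We do not know whether a polynomial gap in stops and a constant loss of value are NP-hard together at polylogarithmic horizon.
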